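# Output-Only Joint Identification of Linear Dynamics and Noise Covariance: The Gaussian Is the Only Elliptical Obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stable, invertible and observable linear system whose state is seen only through noisy outputs. With Gaussian process noise and fewer outputs than states, the process noise covariance is never identifiable, even when the dynamics are known. We prove that the Gaussian is the only elliptical distribution with this defect. For every other one, the outputs determine the state dimension, the dynamics and both noise covariances, up to a change of basis. One scalar output can suffice, and neither noise distribution has to be known. Under finite fourth moments, a polynomial-time estimator recovers these matrices from one trajectory at rate $N^{-1/2}$, with polynomial dependence on dimension and conditioning. For sub-Gaussian process noise and a large sensor noise level $\sigma$, the minimax squared error has order $\min\{1,\sigma^{2m}/N\}$, where $m$ is the order of the first nonzero cumulant beyond the fourth.

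**Keywords:** linear systems, noise covariance identification, partial observation, elliptical distributions, identifiability, sample complexity

## 1. Introduction

A stochastic linear model has two parts, the dynamics and the noise, and filters and risk-aware controllers need both. When the state is measured, least squares learns the dynamics with finite-time guarantees [1], and its residuals give the covariance. Hu and Li [2] recently proposed identifying the two jointly while exploiting the *shape* of the noise distribution, with elliptical families as the main case. Their estimators beat least squares in simulation, and their error bounds have the usual order $N^{-1/2}$. In that setting, shape improves the accuracy for a problem that is solvable anyway.

However, a system that needs a filter does not have its state measured, and then the difficulty is more basic. It has been known since Mehra [3] that output correlations do not determine a full process noise covariance when there are fewer outputs than states. Exact uniqueness conditions are known for autocovariance least squares [4, 5, 6], and the standard remedies are to impose structure or to regularize. Finite-sample theory for output-only identification instead learns the innovation form [7]. That form predicts the outputs, but it determines neither the covariance of the state nor that of its estimation error.

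Non-Gaussianity removes related ambiguities in time series with as many shocks as outputs [8, 9, 10], and elliptical shocks have been used in that setting [11]. Less is known when there are more shocks than outputs. Geiger et al. [12] recover parts of a generic transition matrix, assuming independent noise coordinates and no more hidden than observed states. Mutschler [13] gives local rank tests based on higher-order statistics. Duník et al. [14] estimate the process noise density when the dynamics and the sensor noise density are known. This leaves the following question:

<p align="center"><i>Can the shape of the noise make the dynamics and the full noise covariance<br>identifiable from outputs alone, and at what cost in samples?</i></p>

**Contributions.** We answer the question for the elliptical families of [2].

1. **A dichotomy.** Among stable, invertible, observable systems with fewer outputs than states, none is identifiable under Gaussian noise. All are identifiable under every other elliptical noise (Theorem 1). No genericity condition is needed, and the sensor noise is arbitrary.
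2. **An efficient estimator and a matching lower bound.** A singular value decomposition and a set of small least-squares problems attain the rate $N^{-1/2}$ (Theorem 2). For sub-Gaussian shapes, the dependence on both $N$ and the sensor noise level is minimax optimal (Theorem 3).

Several ingredients are borrowed. Hessians of the log-characteristic function are used for source separation in [15, 16]. Isolating a shared noise term by mixed derivatives is in the spirit of Kotlarski [17], and the realization step follows Ho and Kalman [18]. The failure of fourth moments has an analogue for covariances observed under random shifts [19]. The lower bound uses moment matching as in [20, 21]. The main new step is Lemma 5, which turns ellipticity into *linear* equations for the covariance that do not involve the unknown shape.

Section 2 sets up the problem. Section 3 gives the identifiability theorem, the estimator and its sample complexity. Section 4 works through an example. The longer proofs are in the appendices.

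## 2. Problem Formulation and Preliminaries

### 2.1. Problem Formulation

**System Setting.** Consider the stationary solution of
$$x_{t+1}=Ax_t+\Sigma^{1/2}w_t,\qquad y_t=Cx_t+v_t,\qquad t\in\mathbb Z,\tag{1}$$
where $x_t\in\mathbb R^d$ and $y_t\in\mathbb R^p$.

**Assumption 1 (Noise).** The sequences $(w_t)$ and $(v_t)$ are independent of each other, i.i.d. and centered. The law of $w_t$ is invariant under orthogonal maps and has covariance $I$. The law of $v_t$ is arbitrary, with finite covariance $R\succeq0$.

This includes every elliptical base density $\psi(w^\top w)$ of [2], but no density is required.

**Assumption 2 (System).** The matrix $A$ is Schur stable and invertible, $(A,C)$ is observable, and $\Sigma\succ0$.

Invertibility is automatic for sampled continuous-time dynamics.

**The Output-Only Joint Identification Problem.** We want to recover $\theta=(A,C,\Sigma,R)$ from $y_1,\dots,y_N$. Fix $L$ such that $O=[C;CA;\dots;CA^{L-1}]$ has rank $d$; the choice $L=d$ always works. A change of state basis preserves the form (1), so we normalize $O^\top O=I$. Only orthogonal changes of basis remain, and we measure error by
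$$\operatorname{dist}(\theta',\theta)=\min_{U^\top U=I}\max\big\{\|A'-UAU^\top\|,\ \|C'-CU^\top\|,\ \|\Sigma'-U\Sigma U^\top\|,\ \|R'-R\|\big\}.$$
If $(A,C)$ is known in physical coordinates, observability leaves no freedom of basis, and identifying $\theta$ identifies $\Sigma$ in those coordinates.

### 2.2. Preliminaries

**Measuring Shape.** Let $X$ be the first coordinate of $w_t$, and let $\varphi(t)=\mathbb E\cos(tX)$. Then $\mathbb E e^{iz^\top w_t}=\varphi(\|z\|)$. For $|t|\le1$ we have $\varphi(t)\ge1/2$, and we set
$$\ell(t)=\log\varphi(t)+\frac{t^2}{2},\qquad g(t)=\frac{(\log\varphi)'(t)}{t},\qquad g(0)=-1 .$$
For Gaussian noise, $\ell\equiv0$ and $g\equiv-1$.

**Definition 1 (Shape order).** The shape order of $X$ is the smallest even $m\ge6$, if there is one, such that $\mathbb EX^m<\infty$ and the cumulant $\operatorname{cum}_m(X)$ is nonzero.

Every non-Gaussian $X$ with all moments finite has a shape order (Fact 1, Appendix C).

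**Example 1 (Student-t family).** With $\nu>6$ degrees of freedom, $\operatorname{cum}_6(X)=240/((\nu-4)(\nu-6))$, so the shape order is $6$.

The next two lemmas are proved in Appendix A.

**Lemma 1 (Signed curvature).** *Let $X$ be non-Gaussian. There are $t_0,c>0$, a sign $s$ and an integer $m_0\ge4$ such that $s\ell''(t)\ge ct^{m_0-2}$ on $[0,t_0]$. If $\mathbb EX^4<\infty$, then also $|\ell'''(t)|\le c^{-1}t^{m_1-3}$ on $[0,t_0]$, for some $4\le m_1\le m_0$. If $X$ has a shape order, we may take $m_1=m_0$.*

For $n\in\{2,3\}$ and $0<\tau\le1$, define
$$I_\tau(\eta)=\int_{\mathbb R^{n+4}}g(\tau\|\zeta\|)\,\Delta^2\eta(\zeta)\,d\zeta,\qquad \Gamma(\tau)=\sup_\eta|I_\tau(\eta)|.$$
The supremum is over smooth radial $\eta$ with compact support in the open unit ball and $\|\eta\|_{C^6}\le1$. It measures how far $g$ is from a function $a+bt^2$.

**Lemma 2 (Shape beyond fourth order).** *Let $X$ be non-Gaussian. Then $\Gamma(\tau)>0$. If $\mathbb EX^4<\infty$, there are $c>0$ and $m_2\ge m_0$ such that $\Gamma(\tau)\ge c\tau^{m_2-2}$ for all small $\tau$. If $X$ has a shape order, we may take $m_2$ equal to it.*

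**Tilted Covariances.** For a random vector $Z$ with finite variance, define
$$H_Z(u)=-\nabla^2\log\big|\mathbb Ee^{iu^\top Z}\big|$$
wherever the characteristic function is nonzero. Then $H_Z(0)=\operatorname{Var}(Z)$ and $H_{BZ}(u)=BH_Z(B^\top u)B^\top$. Tilted covariances add over independent summands.

Write $Q=H_{\Sigma^{1/2}w_0}$ and $P=H_{x_0}$. Stationarity gives, for small $z$,
$$P(z)=Q(z)+AP(A^\top z)A^\top .\tag{2}$$
Iterating (2), with $B_j=A^j\Sigma^{1/2}$, yields
$$P(z)-P(0)=-\sum_{j\ge0}B_j\,\mathcal E(B_j^\top z)\,B_j^\top,\tag{3}$$
where $\mathcal E$ is the Hessian of $z\mapsto\ell(\|z\|)$:
$$\mathcal E(z)=\frac{\ell'(t)}{t}\Big(I-\frac{zz^\top}{t^2}\Big)+\ell''(t)\frac{zz^\top}{t^2},\qquad t=\|z\|.\tag{4}$$

## 3. Joint Identification

We first recall why second-order methods fail. We then recover the dynamics and the covariance from the law of the outputs, and finally turn the argument into an estimator.

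### 3.1. Second-Order Methods and Their Limitations

The following obstruction is known; see [3, 5].

**Proposition 1 (Gaussian noise).** *If $w_t$ is Gaussian and $\operatorname{rank}C<d$, then $\Sigma$ is not identifiable, even when $A$, $C$ and the law of $v_t$ are known.*

*Proof.* Take $z\ne0$ with $Cz=0$. Add $\epsilon(zz^\top-Azz^\top A^\top)$ to $\Sigma$. This matrix is nonzero by stability, and the sum is positive definite for small $\epsilon$. The state covariance changes by $\epsilon zz^\top$. Hence no autocovariance $CA^kP(0)C^\top$ of the Gaussian process $(Cx_t)$ changes. ∎

### 3.2. Recovering the Dynamics

Let $Y=(y_0;\dots;y_{L+1})$ and $H=H_Y$. We index blocks of $H$ by $0$ for $y_0$, by $\mathsf f$ for the future $(y_1,\dots,y_L)$, and by $\mathsf s$ for the shifted future $(y_2,\dots,y_{L+1})$. We can write
$$Y=[C;CA;\dots;CA^{L+1}]\,x_0+(v_0;0)+(0;Y'),\tag{5}$$
where the three summands are independent.

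For $r>0$, let $u^i=(re_i;0)$, which tilts only the $i$-th coordinate of $y_0$. Define
$$G_0=\sum_{i=1}^p\big[H_{\mathsf{ff}}(u^i)-H_{\mathsf{ff}}(0)\big],\qquad G_1=\sum_{i=1}^p\big[H_{\mathsf{sf}}(u^i)-H_{\mathsf{sf}}(0)\big].\tag{6}$$

**Lemma 3 (Tilted realization).** *For small $r$, we have $G_0=OWO^\top$ and $G_1=OAWO^\top$, where*
$$W=A\sum_{i=1}^p\big[P(rC^\top e_i)-P(0)\big]A^\top .$$
*If $X$ is Gaussian, then $W=0$. Otherwise, when $r\sup_j\|B_j\|\le t_0$,*
$$-sW\succeq \frac{c}{m_0-1}\,\max_i\|r\Sigma^{1/2}C^\top e_i\|^{m_0-2}\,A\Sigma A^\top\succ0 .$$

*Proof.* The second summand of (5) contributes nothing to the blocks in (6). The third contributes the same amount at $u^i$ as at $0$. The first gives the factorizations.

For Gaussian $X$ we have $\mathcal E=0$. Otherwise, Lemma 1 and (4) give $s\mathcal E(z)\succeq c\|z\|^{m_0-2}I/(m_0-1)$ for $\|z\|\le t_0$. All terms of (3) therefore have the same sign, and we keep only the term $j=0$. ∎

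Thus, for non-Gaussian noise, $G_0$ has rank $d$ and the same range as $O$. This determines $O$ up to an orthogonal change of basis. Then $C$ is the first block of $O$, and $A=(O^\top G_1O)(O^\top G_0O)^{-1}$.

### 3.3. Recovering the Covariance

Choose $a\in\mathbb R^p$ with $\alpha:=C^\top a\ne0$, and put $\beta=A^{-\top}\alpha$. The outputs reveal one scalar entry of the matrix function $Q$.

**Lemma 4 (A visible entry).** *Let $\pi(z)=P(z)\alpha$ and $F(z)=\beta^\top Q(z)\alpha$. For small $z\in\mathbb R^d$,*
$$\pi(z)=A^{-1}O^\top H_{\mathsf f0}\big((0;OA^{-\top}z;0)\big)\,a,\qquad F(z)=\beta^\top\pi(z)-\alpha^\top A\,\pi(A^\top z).\tag{7}$$

*Proof.* Only the first summand of (5) contributes to the block $\mathsf f0$, so
$$H_{\mathsf f0}\big((0;b;0)\big)=OA\,P(A^\top O^\top b)\,C^\top.\tag{8}$$
This gives the first identity. The second follows from (2), the relation $\beta^\top A=\alpha^\top$, and the symmetry of $P$. ∎

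For Gaussian noise, $F$ is the constant $\beta^\top\Sigma\alpha$. We now show that for any other shape, this one function determines all of $\Sigma$ up to scale.

Let $V\subseteq\mathbb R^d$ be a subspace of dimension $n\in\{2,3\}$ containing $\alpha$ and $\beta$. Identify it isometrically with $\mathbb R^n$, and let $S$ be the matrix of the quadratic form $\Sigma$ on $V$. On $V$,
$$F=-\partial_\alpha\partial_\beta\Psi,\qquad \Psi(z)=\log\varphi(\|S^{1/2}z\|).$$
For an $n\times n$ matrix $K$, define the operators
$$\mathcal D_K=(Kz)^\top\nabla,\qquad T_K=\mathcal D_K\,\partial_\alpha\partial_\beta+2\,\partial_{K\alpha}\partial_\beta+2\,\partial_\alpha\partial_{K\beta}.$$
Since $\partial_\alpha\mathcal D_K=\mathcal D_K\partial_\alpha+\partial_{K\alpha}$, we have $T_K\partial_\alpha\partial_\beta=\partial_\alpha^2\partial_\beta^2\mathcal D_K$.

Write $F_\rho(z)=F(\rho z)$, where $0<\rho\le\|S\|^{-1/2}$. Applying the last identity to $\rho^{-2}\Psi(\rho z)$ gives, in distributions on the unit ball $\mathbb B\subset\mathbb R^n$,
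$$T_KF_\rho=-\partial_\alpha^2\partial_\beta^2\Big[g\big(\rho\|S^{1/2}z\|\big)\,z^\top SKz\Big].\tag{9}$$
The right side vanishes if $K=\Omega S$ with $\Omega$ skew-symmetric. So $M=S$ solves the equations $T_{\Omega M}F_\rho=0$. These equations are linear in $M$, and they can be written down without knowing $\varphi$.

To measure their residual, fix a smooth cutoff $\chi$ with compact support in $\mathbb B$ that equals $1$ on $\mathbb B/2$. For $f\in L^2(\mathbb B)$, let
$$\mathcal J(M;f)^2=\sum_{\Omega}\sum_{k\in\mathbb Z^n}(1+\|k\|)^{-12}\,\big|\big\langle T_{\Omega M}f,\ \chi e^{ik^\top z}\big\rangle\big|^2,$$
where $\Omega$ runs over an orthonormal basis of the skew-symmetric matrices. Then $\mathcal J$ is a seminorm in each argument.

The operator $T_K$ has order three and annihilates constants. Moving its derivatives onto the test functions, and using $\sum_k(1+\|k\|)^{-6}<\infty$, gives
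$$\mathcal J(M;f+\mathrm{const})\le c\,\|\alpha\|\,\|\beta\|\,\|M\|\,\|f\|_{L^2(\mathbb B)}.\tag{10}$$

**Lemma 5 (Rigidity).** *Let $\alpha,\beta\in V$ be any nonzero vectors, let $F=-\partial_\alpha\partial_\beta\Psi$, and put $\lambda=\frac12\lambda_{\min}(S)^{1/2}$. Then $\mathcal J(S;F_\rho)=0$. Moreover, every symmetric $M$ with $\alpha^\top M\alpha=0$ satisfies*
$$\mathcal J(M;F_\rho)\ge c_S\,\|\alpha\|^2\|\beta\|^2\,\Gamma(\rho\lambda)\,\|M\|,$$
*where $1/c_S$ is at most a fixed polynomial in $\|S\|$ and $\|S^{-1}\|$.*

*Proof.* The first claim follows from (9). For the second, we choose one skew matrix and one test function.

*The skew matrix.* Put $J=S^{1/2}/\lambda$ and $\tau=\rho\lambda$. Let $\mu_+$ and $\mu_-$ be the largest and smallest eigenvalues of $M'=J^{-1}MJ^{-1}$, with orthonormal eigenvectors $e_+$ and $e_-$. The form $M'$ vanishes at $J\alpha$, so $\mu_-\le0\le\mu_+$. Therefore
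$$\mu_+-\mu_-\ge\|M'\|\ge\|M\|/\|J\|^2 .$$
Define $\Omega$ by $J\Omega J=e_-e_+^\top-e_+e_-^\top$, and let $h(z)=(e_+^\top z)(e_-^\top z)$. Then
$$z^\top S\Omega Mz=\lambda^2(\mu_+-\mu_-)\,h(Jz).$$

*The test function.* Take $\eta$ as in the definition of $\Gamma$, and restrict it to $\mathbb R^n\times\{0\}$. The function $f(z)=(\eta h)(Jz)$ is supported in $\mathbb B/2$, so $f=\chi f$. Expand $f$ in a Fourier series on $[-\pi,\pi]^n$. The Cauchy–Schwarz inequality gives
$$|\langle T_{\Omega M}F_\rho,f\rangle|\le c\,\|\Omega\|\,\|f\|_{C^6}\,\mathcal J(M;F_\rho).\tag{11}$$
On the other hand, (9) and a change of variables give
$$|\langle T_{\Omega M}F_\rho,f\rangle|=\frac{\lambda^2(\mu_+-\mu_-)}{\det J}\,\Big|\int g_\tau h\;\partial_{J\alpha}^2\partial_{J\beta}^2(\eta h)\Big|,\tag{12}$$
where $g_\tau(z)=g(\tau\|z\|)\mathbf 1_{\mathbb B}(z)$.

*The integral.* Since $e_+\perp e_-$, applying $\partial_{e_+}\partial_{e_-}$ to a radial function gives $h$ times a radial function. Hence the Fourier transforms of $g_\tau h$ and $\eta h$ are both $h$ times a radial function. This is a case of the Bochner–Hecke identity [22]. Parseval's identity in polar coordinates now gives
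$$\int g_\tau h\;\partial_{J\alpha}^2\partial_{J\beta}^2(\eta h)=\Theta\int g_\tau h\;\Delta^2(\eta h),$$
where
$$\Theta=\frac{\int_{\mathbb S^{n-1}}(\omega^\top J\alpha)^2(\omega^\top J\beta)^2h(\omega)^2\,d\omega}{\int_{\mathbb S^{n-1}}h(\omega)^2\,d\omega}.$$
The integrand in the numerator is nonnegative and not identically zero. By compactness, $\Theta\ge c\|J\alpha\|^2\|J\beta\|^2$, whatever the angle between the two vectors.

Finally, $h$ is harmonic and homogeneous of degree two. Thus, for any radial profile $\eta(t)$,
$$\Delta(\eta h)=\Big(\eta''+\frac{n+3}{t}\eta'\Big)h .$$
The expression in parentheses is the radial Laplacian of $\mathbb R^{n+4}$. Applying this twice and integrating in polar coordinates gives $\int g_\tau h\,\Delta^2(\eta h)=c_nI_\tau(\eta)$ with $c_n>0$.

Combine this with (11) and (12), and take the supremum over $\eta$. The factors $\|\Omega\|$, $\|f\|_{C^6}$, $\|J^{\pm1}\|$, $\det J$ and $1/\lambda$ are all polynomially bounded in $\|S\|$ and $\|S^{-1}\|$. ∎

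**Theorem 1 (Identifiability).** *Consider two systems satisfying Assumptions 1 and 2, possibly with different state dimensions and different noise laws. Let $L$ be valid for both, and suppose the first has non-Gaussian process noise. If $(y_0,\dots,y_{L+1})$ has the same law under both, then $d'=d$ and $\operatorname{dist}(\theta',\theta)=0$.*

*Proof.* The systems share $H$. By Lemma 3, $G_0\ne0$ for small $r$, so the second system also has non-Gaussian process noise. Lemma 3 then gives $d'=d$ and, after an orthogonal change of basis, $(O',A',C')=(O,A,C)$. By Lemma 4, the systems share $\pi$ and $F$ near the origin.

Suppose $d\ge2$. Given $z\in\mathbb R^d$, choose $V$ containing $\alpha$, $\beta$ and $z$, and put
$$M=\frac{S'}{\alpha^\top S'\alpha}-\frac{S}{\alpha^\top S\alpha}.$$
The first claim of Lemma 5, applied to each system, gives $\mathcal J(M;F_\rho)=0$ for small $\rho$. The second claim and Lemma 2 give $M=0$. Since $z$ was arbitrary, $\Sigma'$ is a multiple of $\Sigma$. For $d=1$ this is automatic.

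The number $\alpha^\top\pi(0)=\sum_j\alpha^\top A^j\Sigma(A^j)^\top\alpha$ is positive, linear in $\Sigma$, and common to both systems. Hence $\Sigma'=\Sigma$. Finally, $R=\operatorname{Var}(y_0)-CP(0)C^\top=R'$. ∎

### 3.4. The Estimator and Its Numerical Implementation

For $\|u\|\le r$, put $f_u(Z)=(1,Z,ZZ^\top)\,e^{iu^\top Z/r}$. If $(\Phi_0,\Phi_1,\Phi_2)=\mathbb Ef_u(rY)$, then
$$H(u)=r^{-2}\operatorname{Re}\big(\Phi_2/\Phi_0-\Phi_1\Phi_1^\top/\Phi_0^2\big).\tag{13}$$
To obtain $\hat H(u)$, average $f_u(rY_t)$ over the windows $Y_t=(y_t;\dots;y_{t+L+1})$ in one half of the data. Project the average onto the convex set
$$\mathcal K=\{\operatorname{Re}\Phi_0\ge\tfrac12,\ \|\Phi_1\|\le1,\ \|\Phi_2\|_F\le1\},$$
and insert the result in (13).

> **Tilted-covariance estimator** (inputs: $d$, $L$, $r$)
>
> 1. Form $\hat G_0,\hat G_1$ by (6) from the first half of the data. Let $\hat O$ hold the top $d$ left singular vectors of $\hat G_0$, and let $\hat C$ be its first block. Set $\hat A=(\hat O^\top\hat G_1\hat O)(\hat O^\top\hat G_0\hat O)^{-1}$.
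> 2. Let $a$ be a top left singular vector of $\hat C$. Set $\hat\alpha=\hat C^\top a$, $\hat\beta=\hat A^{-\top}\hat\alpha$ and $\rho=r/(1+\|\hat A^{-1}\|)$. Define $\hat\pi$ and $\hat F$ by (7), using these estimates and $\hat H$ from the second half.
> 3. For each $z=e_i+e_j$ with $i\le j$, choose $V\ni\hat\alpha,\hat\beta,z$ of dimension $\min\{d,3\}$. With $\mathcal J$ built from $\hat\alpha,\hat\beta$, let $\hat M_V$ minimize $\mathcal J(M;\hat F_\rho)$ over symmetric $M$ with $\hat\alpha^\top M\hat\alpha=1$. Define the symmetric matrix $\tilde\Sigma$ by $z^\top\tilde\Sigma z=z^\top\hat M_Vz$ for all these $z$. If $d=1$, set $\tilde\Sigma=\hat\alpha^{-2}$.
> 4. Solve $\tilde P=\hat A\tilde P\hat A^\top+\tilde\Sigma$, and put $\hat q=\hat\alpha^\top\hat\pi(0)/\hat\alpha^\top\tilde P\hat\alpha$. Return $\hat A$, $\hat C$, $\hat\Sigma=\hat q\tilde\Sigma$ and $\hat R=\hat H_{00}(0)-\hat q\,\hat C\tilde P\hat C^\top$.

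If a required inverse does not exist, the estimator returns zero.

Each problem in Step 3 is a linear least-squares problem with at most five unknowns. To compute it, sample $\hat F_\rho$ on a grid of mesh $1/N$ and keep the frequencies $\|k\|\le N$. The grid has dimension at most three, so the number of arithmetic operations is polynomial in $N,d,p,L$.

### 3.5. Single-trajectory Sample Complexity

For $\kappa\ge2$ and $\sigma\ge1$, let $\mathcal C(\kappa,\sigma)$ contain the systems that satisfy Assumptions 1 and 2 and, in the normalized basis,
$$d,\ p,\ L,\ \ \sum_{j\ge0}\|A^j\|,\ \ \|A^{-1}\|,\ \|\Sigma\|,\ \|\Sigma^{-1}\|\ \le\kappa,\qquad \mathbb E\|v_t\|^4\le\sigma^4 .$$

**Theorem 2 (Upper bound).** *Let $X$ be non-Gaussian with $\mathbb EX^4<\infty$. There are constants $c$ and $m$, depending only on the law of $X$, such that on $\mathcal C(\kappa,\sigma)$, for every $0<r\le\kappa^{-c}/\sigma$,*
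$$\mathbb E\min\{1,\operatorname{dist}(\hat\theta,\theta)^2\}\le\frac{\kappa^{c}}{r^{2m}N}.$$
*If $X$ has a shape order, then $m$ is that order. The largest admissible $r$ gives the bound $\operatorname{poly}(\kappa)\,\sigma^{2m}/N$.*

The law of $X$ enters the estimator only through the admissible range of $r$. Without knowledge of that range, $r=1/\log N$ eventually gives the rate $N^{-1/2}$ up to logarithmic factors.

**Theorem 3 (Lower bound).** *Fix a non-Gaussian, sub-Gaussian law for $w_t\in\mathbb R^2$ satisfying Assumption 1, and let $m$ be its shape order. There are $c,\sigma_0>0$ such that, for all $\sigma\ge\sigma_0$, all $N$ and every estimator,*
$$\sup_{\mathcal C(4,\sigma)}\mathbb E\min\{1,\operatorname{dist}(\hat\theta,\theta)^2\}\ge c\min\{1,\sigma^{2m}/N\}.$$
*This holds even if $A$, $C$, $R$ and the law of $w_t$ are known and the sensor noise is Gaussian.*

*Proof sketch.* The tilted covariances are estimated with error of order $r^{-2}N^{-1/2}$. Lemmas 2 and 5 give a signal of order $r^{m-2}$, and the ratio is the rate in Theorem 2. For Theorem 3, we use two covariances whose outputs have equal cumulants of all orders below $m$, and reduce the dependent trajectory to independent pairs. Appendix B has the full proofs. ∎

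For example, for a sub-Gaussian shape with nonzero sixth cumulant and fixed $\kappa\ge4$, accuracy $\epsilon$ costs $\Theta(\sigma^{12}/\epsilon^2)$ samples in the worst case.

## 4. Examples

One small system shows what shape reveals and where the assumptions matter. The calculations are exact; we report no simulations.

**Setting.** Let $L=2$ and
$$A=\begin{bmatrix}0&1\\ \frac12&0\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix},\qquad \Sigma_\epsilon=\begin{bmatrix}1+\epsilon&0\\0&1-\epsilon\end{bmatrix}.$$
Then $O=I$, and the signal $s_t=Cx_t$ satisfies
$$s_t=\tfrac12s_{t-2}+\xi_t,\qquad \xi_t=\sqrt{1+\epsilon}\;w_{t-1,1}+\sqrt{1-\epsilon}\;w_{t-2,2}.\tag{14}$$

**Kurtosis Is Not Enough.** The quartic part of the log-characteristic function of $(\xi_t)$ is proportional to
$$\sum_t\big[(1+\epsilon)u_t^2+(1-\epsilon)u_{t+1}^2\big]^2=\sum_t\big[2(1+\epsilon^2)u_t^4+2(1-\epsilon^2)u_t^2u_{t+1}^2\big].$$
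This is even in $\epsilon$, and the quadratic part does not depend on $\epsilon$. So output moments of order at most four cannot separate $\Sigma_\epsilon$ from $\Sigma_{-\epsilon}$.

**Non-Gaussianity Alone Is Not Enough.** Suppose instead that $w_t$ has i.i.d. coordinates, with any law. Then $(\xi_t)$ is i.i.d. and has the same law for $\epsilon$ and $-\epsilon$. So Theorem 1 fails for the independent-component models used in source separation. It relies on the dependence between the coordinates of an elliptical vector.

**Hidden Modes.** Keep $A$ and $C$, and take
$$\Sigma=\begin{bmatrix}3&2\sqrt2\\2\sqrt2&3\end{bmatrix},\qquad\text{so that}\qquad P(0)=\begin{bmatrix}8&4\sqrt2\\4\sqrt2&5\end{bmatrix}.$$
The autocovariances of $s_t$ are $8\cdot2^{-|k|/2}$, which are those of a first-order system. Second-order methods therefore miss the eigenvalue $-1/\sqrt2$ entirely. Lemma 3 recovers it under every non-Gaussian elliptical noise.

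## 5. Conclusion

Under partial observation, the shape of elliptical noise decides whether joint identification is possible. Every non-Gaussian shape makes it possible. With finite fourth moments it can be done in polynomial time at the parametric rate, and for sub-Gaussian shapes the first nonzero cumulant beyond the fourth sets the cost.

We have not optimized the power of $\kappa$. For laws without a shape order, such as Student-t with $4<\nu\le6$, the exponent in Theorem 2 is finite but is not claimed to be sharp. Singular or marginally stable dynamics are not covered.

---

**Notations.** Unmarked norms are Euclidean or spectral. We write $a\lesssim b$ if $a\le\kappa^cb$ for some $c$ depending only on the law of $X$. Since $\kappa\ge2$, this absorbs constants. The value of $c$ may change from line to line.

## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The variable $X$ is symmetric, and the Gaussian law is determined by its moments. So there is a smallest even $m_0\ge4$ at which $\mathbb EX^{m_0}$ differs from the standard Gaussian moment, possibly by being infinite.

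Suppose $\mathbb EX^{m_0}<\infty$. This is the case whenever $X$ has a shape order, and then $m_0$ is at most that order. The function $\ell$ is $C^{m_0}$, and its first nonzero derivative at $0$ has order $m_0$. Taylor's theorem gives both bounds with $m_1=m_0$.

Suppose $\mathbb EX^{m_0}=\infty$, and put $D(t)=\varphi(t)-e^{-t^2/2}$. Then $D^{(i)}(t)=O(t^{m_0-2-i})$ for $i=0,1,2$. Differentiating $\ell=\log(1+e^{t^2/2}D)$ twice gives $\ell''=D''+O(t^{m_0-2})$.

Let $\varrho$ be the cosine minus its Taylor polynomial of degree $m_0-4$. Since the moments of $X$ below order $m_0$ are Gaussian,
$$\ell''(t)=-\mathbb E\big[X^2\varrho(tX)\big]+O(t^{m_0-2}).$$
The function $\varrho$ has constant sign on $\mathbb R$, and $|\varrho(x)|\sim x^{m_0-2}/(m_0-2)!$ at $0$. By Fatou's lemma, $|\mathbb E[X^2\varrho(tX)]|/t^{m_0-2}\to\infty$. This proves the first bound. If $\mathbb EX^4<\infty$, then $\ell$ is even and $C^4$, so the second bound holds with $m_1=4$. ∎

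*Proof of Lemma 2.* A radial biharmonic function on a ball has the form $a+b\|\zeta\|^2$, because its Laplacian is radial and harmonic, hence constant.

*Positivity.* Suppose $\Gamma(\tau)=0$. Averaging test functions over rotations shows that $g(\tau\|\zeta\|)$ is biharmonic in distributions, hence smooth and biharmonic. So $\log\varphi$ is a polynomial near $0$, and $X$ is Gaussian by Fact 1.

*Shape order $m$.* Here $g(t)=-1+bt^2+b't^{m-2}+o(t^{m-2})$ with $b'\ne0$. Fix an admissible $\eta\ge0$ that is not identically zero. Then
$$\tau^{2-m}I_\tau(\eta)\to b'\int\eta\,\Delta^2\|\zeta\|^{m-2}\,d\zeta\qquad(\tau\to0).$$
The limit is nonzero, since $\Delta^2\|\zeta\|^{m-2}$ is a positive multiple of $\|\zeta\|^{m-6}$.

*No shape order, and $\mathbb EX^4<\infty$.* By Fact 1, there is an even $j\ge4$ with $\mathbb EX^j<\infty=\mathbb EX^{j+2}$. Write
$$g=\frac{\varphi'}{t}+\frac{\varphi'}{t}\Big(\frac1\varphi-1\Big).$$
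The factor $\varphi'/t$ is a polynomial plus $O(t^{j-2})$. The factor $1/\varphi-1$ is $O(t^2)$, and is a polynomial plus $O(t^j)$. With $U$ uniform on $[0,1]$ and independent of $X$, it follows that
$$g(t)=-\mathbb E\big[X^2\cos(tUX)\big]+(\text{even polynomial of degree}<j)+O(t^j).$$

Let $\mu$ be the signed measure on $\mathbb R^{n+4}$ given by
$$\mu=\sum_{|i|\le j/2}(-1)^i\binom{j}{j/2+i}\operatorname{Unif}\{\|\zeta\|=|i|/j\}.$$
On even functions of $\|\zeta\|$ it acts as a central difference of order $j$. Hence
$$\int g(\tau\|\zeta\|)\,d\mu=-\mathbb E\Big[X^2\Big(2\sin\frac{\tau UX}{2j}\Big)^j\Big]+O(\tau^j).$$
By Fatou's lemma, this has absolute value at least $2\tau^j$ for small $\tau$.

Let $\eta_0$ be the convolution of $\mu$ with the fundamental solution $c\|\zeta\|^{-n}$ of $\Delta^2$. Then $\eta_0$ is radial and locally integrable, and $\Delta^2\eta_0=\mu$. It vanishes for $\|\zeta\|>1/2$. Indeed, the rotation average of $\zeta'\mapsto\|\zeta-\zeta'\|^{-n}$ equals $a+b\|\zeta'\|^2$ on the support of $\mu$, and $\mu$ annihilates such functions.

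Mollify $\eta_0$ radially at scale $\delta=c\tau^j$ to obtain $\eta$. Since $g$ is Lipschitz, $I_\tau(\eta)$ differs from $\int g(\tau\|\zeta\|)\,d\mu$ by $O(\delta)$. So $|I_\tau(\eta)|\ge\tau^j$ if $c$ is small. Also $\|\eta\|_{C^6}=O(\delta^{-n-10})=O(\delta^{-13})$. Normalizing $\eta$ proves the claim with $m_2=14j+2\ge m_0$. ∎

## Appendix B. Sample Complexity Analysis

### B.1. The Upper Bound

Throughout, $r\le\kappa^{-c}/\sigma$ with $c$ large. We may assume $N\ge4(L+2)$, since otherwise the bound is trivial.

**Lemma 6 (Concentration).** *Let $\|u\|\le r$. Suppose $u$ is deterministic, or $u$ is a function of the first half and $\hat H$ uses the second half. Then $\mathbb E\|\hat H(u)-H(u)\|^2\lesssim r^{-4}/N$.*

*Proof.* Write $Z_t=rY_t=\sum_sD_{t,s}$, where $D_{t,s}$ is linear in $(w_s,v_s)$. Put $\delta_{t-s}=\|D_{t,s}\|_{L^4}$. Then $\sum_j\delta_j\lesssim r\sigma$, so our choice of $r$ ensures $\sum_j\delta_j\le1$. In particular, the true moments lie in $\mathcal K$.

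The projection onto $\mathcal K$ is nonexpansive, and (13) is $cr^{-2}$-Lipschitz on $\mathcal K$. It therefore suffices to show that the average of $f_u(Z_t)$ has mean squared error $\lesssim1/N$.

Uniformly in $\|u\|\le r$,
$$\|f_u(Z+D)-f_u(Z)\|\le c\,(\|D\|+\|D\|^2)(1+\|Z\|^2).\tag{15}$$
If $Z$ and $D$ are independent with $L^4$ norms at most $1$, the right side has $L^2$ norm at most $c\|D\|_{L^4}$.

Let $t_1$ be the first time in the half being used, and put $\tilde Z_t=\sum_{s\ge t_1}D_{t,s}$. These variables are independent of $u$ and of
$$Z_t-\tilde Z_t=r\,[C;\dots;CA^{L+1}]\,A^{t-t_1}x_{t_1}.$$
The $L^4$ norms of these differences sum to $\lesssim1$. By (15), replacing $Z_t$ with $\tilde Z_t$ changes the average by $\lesssim1/N$ in $L^2$. It also changes the mean at each fixed $u$ by $\lesssim1/N$.

Now condition on $u$, and apply Fact 2 by setting one pair $(w_s,v_s)$ at a time to zero. By (15),
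$$\operatorname{Var}\Big(\sum_tf_u(\tilde Z_t)\Big)\le c\sum_s\Big(\sum_t\delta_{t-s}\Big)^2\le cN .\qquad∎$$

*Proof of Theorem 2.* Put $m=m_0-m_1+m_2$. By Lemmas 1 and 2, $m\ge m_2\ge m_0$, and $m$ equals the shape order when there is one.

Let $E_1=\|\hat G_0-G_0\|+\|\hat G_1-G_1\|$. Each value $\hat F_\rho(z)$ with $z\in\mathbb B$ uses $\hat H$ at two points. Both points have norm at most $r$ and depend only on the first half. Define $E_2^2$ by integrating $\|\hat H-H\|^2$ at these points over $\mathbb B$, summing over the subspaces $V$, and adding $\|\hat H(0)-H(0)\|^2$. Set $E_2=0$ if $\hat A$ or its inverse is undefined.

By Lemma 6 and Fubini's theorem, the variable $\varepsilon=(E_1+E_2)\,r^{2-m}$ satisfies
$$\mathbb E\varepsilon^2\lesssim r^{-2m}/N .$$
It remains to prove that $\operatorname{dist}(\hat\theta,\theta)\lesssim\varepsilon$ when $\varepsilon\le\kappa^{-c}$ for a large $c$. Outside this event, $1\lesssim\varepsilon$.

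*Step 1: the dynamics.* Since $1=\|O\|\le\kappa\|C\|$, Lemma 3 gives $\|W^{-1}\|\lesssim r^{2-m_0}$. Put $\varepsilon_1=E_1r^{2-m_0}\le\varepsilon$.

The $(d+1)$-th singular value of $\hat G_0$ is at most $E_1$. So $\|(I-\hat O\hat O^\top)G_0\|\le2E_1$, and hence $\|(I-\hat O\hat O^\top)O\|\lesssim\varepsilon_1$. After an orthogonal change of the true state basis, $\|\hat O-O\|\lesssim\varepsilon_1$.

Let $B=\hat O^\top O$ and $A'=BAB^{-1}$. Then $\hat O^\top G_1\hat O=A'\,\hat O^\top G_0\hat O$, so
$$\hat A-A'=\big[\hat O^\top(\hat G_1-G_1)\hat O-A'\,\hat O^\top(\hat G_0-G_0)\hat O\big]\,(\hat O^\top\hat G_0\hat O)^{-1}.$$
The last factor has norm $\lesssim r^{2-m_0}$, and $\|B-I\|\lesssim\varepsilon_1$. Thus
$$\|\hat A-A\|+\|\hat C-C\|\lesssim\varepsilon_1 .$$
Consequently $\|\hat\alpha\|$, $\|\hat\beta\|$, $\rho/r$ and their reciprocals are all $\lesssim1$.

*Step 2: the visible entry.* We compare $\hat F$ with the function
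$$F(z):=\hat\beta^\top Q(z)\hat\alpha=\hat\beta^\top P(z)\hat\alpha-\hat\alpha^\top A\,P(A^\top z)\,A^\top\hat\beta .$$
Let $D=\hat A^{-1}\hat O^\top OA$, so that $\|D-I\|\lesssim\varepsilon_1$. By (8), replacing $\hat H$ with $H$ turns $\hat F(z)$ into
$$\hat\beta^\top D\,P(D^\top z)\,C^\top a-\hat\alpha^\top\hat AD\,P(D^\top\hat A^\top z)\,C^\top a .$$
Both expressions are differences of two terms of the form $b^\top P(Kz)b'$. The corresponding $b$, $K$ and $b'$ differ by $\lesssim\varepsilon_1$.

Lemma 1 gives $|\ell^{(i)}(t)|\lesssim t^{m_1-i}$ for $i=1,2,3$. By (3) and (4), $P$ therefore has Lipschitz constant $\lesssim r^{m_1-3}$ on the ball of radius $\lesssim r$ that contains all the arguments above. After subtracting their values at $z=0$, the two expressions differ by $\lesssim\varepsilon_1r^{m_1-2}$ for $\|z\|\le\rho$. Hence, on each $V$,
$$\|\hat F_\rho-F_\rho-\mathrm{const}\|_{L^2(\mathbb B)}\lesssim E_2+E_1r^{m_1-m_0}\le\varepsilon\,r^{m_2-2}.\tag{16}$$

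*Step 3: the covariance up to scale.* Let $q=\hat\alpha^\top\Sigma\hat\alpha$ and $\bar S=S/q$. This matrix is feasible in Step 3 of the estimator, and $\mathcal J(\bar S;F_\rho)=0$. By Lemmas 2 and 5, the minimality of $\hat M_V$, (10) and (16),
$$\begin{aligned}
r^{m_2-2}\|\hat M_V-\bar S\|&\lesssim\mathcal J(\hat M_V-\bar S;F_\rho)=\mathcal J(\hat M_V;F_\rho)\\
&\le\mathcal J(\bar S;\hat F_\rho-F_\rho)+\mathcal J(\hat M_V;\hat F_\rho-F_\rho)\\
&\lesssim\varepsilon\,r^{m_2-2}\big(1+\|\hat M_V-\bar S\|\big).
\end{aligned}$$
Since $\varepsilon$ is small, $\|\hat M_V-\bar S\|\lesssim\varepsilon$. Polarization gives $\|\tilde\Sigma-\Sigma/q\|\lesssim\varepsilon$. For $d=1$ this error is zero.

*Step 4: the scale and $R$.* The map $M\mapsto M-AMA^\top$ has an inverse of norm at most $\kappa^2$. Hence $\|\tilde P-P(0)/q\|\lesssim\varepsilon$. Step 2 also gives $\|\hat\pi(0)-P(0)\hat\alpha\|\lesssim\varepsilon$. Since $\hat\alpha^\top P(0)\hat\alpha/q\ge1$, we obtain $|\hat q-q|\lesssim\varepsilon$. The bounds for $\hat\Sigma$ and $\hat R$ follow.

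*Step 5: discretization.* Sampling $\hat F_\rho$ at one point of $\mathbb B$ in each grid cell replaces the integrals in $E_2$ by Riemann sums, which obey the same bound. It adds $\lesssim1/N$ to (16), because $F$ is Lipschitz.

Dropping the frequencies $\|k\|>N$ preserves (10) and the identity $\mathcal J(S;F_\rho)=0$. It lowers $\mathcal J(M;F_\rho)$ by $\lesssim\|M\|/N$, by the tail of $\sum_k(1+\|k\|)^{-6}$.

Finally, $|\hat F|\lesssim r^{-2}$. Computing the cell integrals of the test functions and their derivatives to sufficient inverse-polynomial accuracy therefore changes $\mathcal J(M;\hat F_\rho)$ by $\lesssim r^{-2}\|M\|/N$. All three errors are absorbed by adding $r^{-2}/N$ to $E_2$. ∎

### B.2. The Lower Bound

*Proof of Theorem 3.* Use the system of Section 4 with covariances $\Sigma_{\pm\epsilon}$, where $0<\epsilon\le1/2$, and with $v_t\sim\mathcal N(0,\sigma^2/4)$. Both systems lie in $\mathcal C(4,\sigma)$. The basis-invariant number $C\Sigma C^\top$ differs between them by $2\epsilon$. Since $\|C\|=1$ and $\|\Sigma_{\pm\epsilon}\|\le3/2$, their distance is at least $\epsilon/2$. We bound the total variation distance between the two laws of $y=(y_1,\dots,y_N)$.

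*Step 1: remove the dynamics.* By (14), $y=\mathcal T\xi+b+v$. Here $\mathcal T$ is a fixed matrix with $\|\mathcal T\|\le2$, and $b$ depends on $(s_{-1},s_0)$ and satisfies $\mathbb E\|b\|\le c$. Conditioning on the process noise shows that deleting $b$ changes the law of $y$ by at most $c/\sigma$ in total variation.

Put $\tau=\sigma/8\ge1$. Then $(2+2\tau^2)\mathcal T\mathcal T^\top\preceq(\sigma^2/4)I$. So $v$ has the law of $\mathcal Tv'+v''$, where $v'\sim\mathcal N(0,(2+2\tau^2)I)$ and $v''$ is an independent Gaussian vector. By data processing, it suffices to compare the two laws of $\xi+v'$.

*Step 2: split the Gaussian noise.* Let $k_4=\operatorname{cum}_4(X)$. For small $|\epsilon|$, there is a variable $Z_\epsilon$ with variance $1-\epsilon$, fourth cumulant $-2\epsilon k_4$, and all other cumulants of order below $m$ equal to zero. Indeed, the required moments are within $O(\epsilon)$ of the Gaussian ones. We can match them by adding to the standard normal density, on $[-1,1]$, a polynomial of degree less than $m$ with $O(\epsilon)$ coefficients.

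With all variables independent, define
$$V_\epsilon=Z_\epsilon+Z'_{-\epsilon},\qquad U_\epsilon=\big(\sqrt{1+\epsilon}\,w_1+Z_\epsilon,\ \ \sqrt{1-\epsilon}\,w_2+Z'_{-\epsilon}\big).$$
The moments of $V_\epsilon$ below order $m$ are those of $\mathcal N(0,2)$. The log-characteristic function of $U_\epsilon$ is
$$-\|z\|^2+\frac{k_4}{24}\Big[\|z\|^4+\epsilon^2(z_1^2-z_2^2)^2\Big]+O(\|z\|^m).$$
So $U_\epsilon$ and $U_{-\epsilon}$ have the same moments below order $m$.

Every moment of order $j$ of $U_{\pm\epsilon}$ or $V_{\pm\epsilon}$ is within $\epsilon(c\sqrt j)^j$ of its value at $\epsilon=0$. This follows from sub-Gaussianity and the $O(\epsilon)$ perturbation of the density on $[-1,1]$. For large $\tau$, Lemma 7 therefore bounds both
$$\chi^2\big(U_\epsilon+\tau G\,\big\|\,U_{-\epsilon}+\tau G\big)\qquad\text{and}\qquad\chi^2\big(V_{\pm\epsilon}+\sqrt2\,\tau G\,\big\|\,\mathcal N(0,2+2\tau^2)\big)$$
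by $c\epsilon^2\sum_{j\ge m}(c/\tau^2)^j\le c\epsilon^2\tau^{-2m}$. Here $G$ is an independent standard Gaussian of the appropriate dimension.

*Step 3: pass to independent pairs.* Under the hypothesis $\Sigma_{\pm\epsilon}$, replace each $v'_t$ by an independent copy of $V_{\pm\epsilon}+\sqrt2\,\tau G$. By Pinsker's inequality and $\mathrm{KL}\le\chi^2$, this costs at most $c\sqrt N\epsilon\tau^{-m}$ in total variation.

By (14), the resulting sequence has the law of $(\Xi_{t-1,1}+\Xi_{t-2,2})_{t=1}^N$, where the $\Xi_t$ are i.i.d. copies of $U_{\pm\epsilon}+\tau G$. Under both hypotheses, this is the same function of $N+1$ independent pairs. The two laws are therefore within $c\sqrt N\epsilon\tau^{-m}$ of each other.

Altogether, the total variation distance is at most $c/\sigma+c\sqrt N\epsilon\sigma^{-m}$. This is at most $1/2$ for large $\sigma$ and $\epsilon=c'\min\{1,\sigma^m/\sqrt N\}$ with $c'$ small. Every estimator then has error at least $\epsilon/4$ with probability at least $1/4$ under one of the two systems. ∎

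## Appendix C. Technical Tools

**Fact 1 (Marcinkiewicz; see [23, Chapter 7]).** *If a characteristic function equals $e^{q(t)}$ near $0$ for a polynomial $q$, then the law is Gaussian.*

Consequently, a non-Gaussian law with all moments finite has infinitely many nonzero cumulants. Otherwise its moment series would be that of an entire function $e^q$, and would converge to its characteristic function.

**Fact 2 (Efron–Stein; see [24, Chapter 3]).** *Let $f$ be a square-integrable vector-valued function of countably many independent variables. For each $s$, let $f_s$ be a square-integrable function that does not depend on the $s$-th variable. Then $\mathbb E\|f-\mathbb Ef\|^2\le\sum_s\mathbb E\|f-f_s\|^2$.*

The last lemma is a standard moment comparison; see [20, 21].

**Lemma 7.** *Let $U,V$ be centered sub-Gaussian vectors, and let $G$ be an independent standard Gaussian. If $\tau$ is large relative to their sub-Gaussian norms, then*
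$$\chi^2(U+\tau G\,\|\,V+\tau G)\le e^{\mathbb E\|V\|^2/2\tau^2}\sum_{\mathbf a}\frac{(\mathbb EU^{\mathbf a}-\mathbb EV^{\mathbf a})^2}{\mathbf a!\,\tau^{2|\mathbf a|}},$$
*where the sum is over multi-indices.*

*Proof.* The density of $U/\tau+G$ relative to that of $G$ is $\mathbb E\exp(x^\top U/\tau-\|U\|^2/2\tau^2)$. It is square integrable for large $\tau$, with Hermite expansion
$$\sum_{\mathbf a}\frac{\mathbb EU^{\mathbf a}}{\mathbf a!\,\tau^{|\mathbf a|}}\,\mathrm{He}_{\mathbf a}(x).$$
The same holds for $V$. By Jensen's inequality, the relative density for $V$ is at least $e^{-\mathbb E\|V\|^2/2\tau^2}$. Use this bound in the denominator of $\chi^2$, and apply Parseval's identity to the numerator. ∎
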